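\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sd}{\mathsf{d}}

\title{Single-Loop Tuning-Free Bilevel Optimization:\\ Tight Complexity and the Limits of Stepsize Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
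\noindent
The single-loop bilevel optimizer S-TFBO of Yang, Ban, Huang, Ma and Ji computes its three stepsizes from cumulative gradient norms and needs no problem parameters. Its known complexity is $\cO(\frac1\eps\log^4\frac1\eps)$, with an undetermined dependence on the lower-level condition number $\kappa$. In this paper, we determine how far this guarantee can be improved. We remove every logarithm of $1/\eps$ and show that $\cO(\kappa^8\log^7(\kappa)/\eps)$ iterations suffice, for any fixed initial stepsizes. We also construct nine-dimensional problems on which $\Omega(\kappa^8\log(\kappa)/\eps)$ iterations are necessary for small $\eps$. The exponent $8$ cannot be lowered by coupling the stepsizes differently. It persists when the outer stepsize is an arbitrary continuous function of the three cumulative norms, provided the linear system is updated with at most a constant multiple of its AdaGrad-Norm stepsize. Thus S-TFBO is optimal among these designs up to logarithms of $\kappa$, and all of them are polynomially slower than well-tuned methods. Finally, weakening the coupling to a power $\theta\in(0,1)$ raises the exponent to at least $2+6/\theta$, and removing it causes divergence.
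\end{abstract}

\section{Introduction}
Hyperparameter optimization and meta-learning \cite{franceschi} are two of many learning tasks in which one optimization problem is nested in another. We consider the formulation
\begin{align}\label{eq:bilevel}
\min_{x\in\R^{d_x}}\Phi(x):=f\big(x,y^*(x)\big)\qquad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y),
\end{align}
where $g(x,\cdot)$ is strongly convex with condition number of order $\kappa$, and $\Phi$ need not be convex. The goal is a point with $\|\nabla\Phi(x)\|^2\le\eps$.

Single-loop methods update $x$, $y$ and the solution $v$ of a linear system together, so they have three stepsizes to choose. Yang, Ban, Huang, Ma and Ji \cite{tfbo} proposed S-TFBO, which keeps one cumulative gradient norm for each variable and combines the three in a joint design. They proved a complexity of $\cO(\eps^{-1}\log^4\eps^{-1})$, which is within logarithms of well-tuned methods when $\kappa$ is regarded as a constant. However, $\kappa$ is one of the quantities that a tuning-free method does not know, and the cost of not knowing it is hidden in that constant. {\em What is the true complexity of S-TFBO, and could another joint design do better?} Our contributions are as follows.

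\begin{itemize}[leftmargin=0.25in,itemsep=0pt]
\item We prove that S-TFBO satisfies $\sum_{t\ge0}\|\nabla\Phi(x_t)\|^2=\cO(\kappa^6(\kappa+\Delta)^2\log^7(\kappa+\Delta))$, where $\Delta$ bounds the initial gap. This gives the rate $\cO(1/T)$ in place of $\cO(\log^4(T)/T)$, with no change to the algorithm.

\item We prove the lower bound $\Omega\big(\kappa^6(\kappa+\Delta)^2/(\eps\log(\kappa+\Delta))\big)$ for every joint design in the sense of Definition~\ref{def:design}. The two bounds match in $\eps$, and up to logarithms in $\kappa$ and $\Delta$. For $\Delta=1$ the complexity is $\widetilde\Theta(\kappa^8/\eps)$. Well-tuned methods based on the same hypergradient estimate need only $\widetilde\cO(\kappa^5/\eps)$ evaluations with one loop \cite{zhou} and $\widetilde\cO(\kappa^4/\eps)$ with two \cite{loops}.

\item We quantify the role of the coupling factor in the outer stepsize. With this factor raised to a power $\theta\in(0,1]$, the complexity is $\Omega(\kappa^{2+6/\theta}\log^{1/\theta}(\kappa)/\eps)$. The case $\theta=1$ shows that at least one factor $\log\kappa$ is necessary for S-TFBO. At $\theta=0$ the method can diverge even when $\Phi$ is convex.

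\item The upper bound replaces the descent lemma for $\Phi$ by a descent estimate for the Lagrangian along a smoothed inner trajectory. The lower bound uses a rotating component of the hypergradient that cancels exactly in the algorithm's estimate.
\end{itemize}

\section{Related Work}
\textbf{Bilevel Optimization.}
Finite-time guarantees for approximate implicit differentiation go back to \cite{ghadimi}, and simultaneous updates of three variables were studied in \cite{dagreou}. With tuned stepsizes, \cite{loops} obtained the condition number exponents $4$ for double-loop and $6$ for single-loop schemes, and \cite{zhou} lowered the latter to $5$. An oracle lower bound with exponent $5/2$ appears in \cite{chen}. Such bounds also apply to tuned methods, so they cannot reveal a cost of adaptivity.

\noindent\textbf{Adaptive and Tuning-free Algorithms.}
AdaGrad-Norm was analyzed in \cite{ward,xie}, and lower bounds for AdaGrad on single-level problems were given in \cite{jiang,liu}. For minimax problems, \cite{neada} showed that running AdaGrad separately on each variable can fail, and \cite{tiada} restored convergence through a maximum of accumulators. Our divergence example is a bilevel analogue of that failure, with a Lipschitz outer function. Prescribing a slow trajectory and then interpolating a function through it is a technique we take from \cite{cgt}.

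\noindent\textbf{Adaptive and Tuning-free Bilevel Algorithms.}
The closest work is \cite{tfbo}. Its single-loop design was extended to networks in \cite{zhai}, again with rate $\cO(\log^4(T)/T)$, and its double-loop design to manifolds in \cite{adarhd}. Adaptivity to noise is treated in \cite{gong}. Under additional smoothness, \cite{shi} attains the exponent $4$ without tuning by using sub-loops and backtracking on function values, which places that method outside the class studied here. We know of no earlier lower bound specific to single-loop bilevel methods driven by cumulative gradient norms.

\section{Algorithm}
\subsection{Standard Bilevel Optimization}
Define
\begin{align*}
R(x,y,v)=\tfrac12v^\top\nabla_y\nabla_yg(x,y)v-v^\top\nabla_yf(x,y),\qquad
\bar\nabla f(x,y,v)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)v .
\end{align*}
If $v^*(x)$ minimizes $R(x,y^*(x),\cdot)$, then $\nabla\Phi(x)=\bar\nabla f(x,y^*(x),v^*(x))$. A single-loop method moves $x$, $y$ and $v$ against the three vectors
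\[
h_t=\bar\nabla f(x_t,y_t,v_t),\qquad G_t=\nabla_yg(x_t,y_t),\qquad r_t=\nabla_vR(x_t,y_t,v_t).
\]

\subsection{S-TFBO and General Joint Designs}
\begin{algorithm}[t]
\caption{Single-loop bilevel optimizer with joint design $(X,V,\eta)$}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x_0,y_0,v_0$ and $\alpha_0,\beta_0,\gamma_0>0$
\FOR{$t=0,1,2,\dots$}
\STATE $\alpha_{t+1}^2=\alpha_t^2+\|h_t\|^2$,\quad $\beta_{t+1}^2=\beta_t^2+\|G_t\|^2$,\quad $\gamma_{t+1}^2=\gamma_t^2+\|r_t\|^2$
\STATE $\xi_{t+1}=(\alpha_{t+1},\beta_{t+1},\gamma_{t+1})$
\STATE $y_{t+1}=y_t-\frac{\eta}{\beta_{t+1}}G_t$,\quad $v_{t+1}=v_t-V(\xi_{t+1})r_t$,\quad $x_{t+1}=x_t-X(\xi_{t+1})h_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\varphi=\max\{\beta,\gamma\}$. S-TFBO is Algorithm~\ref{alg} with
\[
X=\frac1{\alpha\varphi},\qquad V=\frac1\varphi,\qquad\eta=1 .
\]
It keeps the AdaGrad-Norm stepsize for $y$, shortens the one for $v$, and lets the stepsize for $x$ depend on all three accumulators. We study all continuous rules of this kind.

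\begin{definition}\label{def:design}
A joint design consists of a number $\eta>0$ and continuous positive functions $X,V$ on $\Xi=[\alpha_0,\infty)\times[\beta_0,\infty)\times[\gamma_0,\infty)$ such that $\bar V:=\sup_\Xi\gamma V(\alpha,\beta,\gamma)<\infty$.
\end{definition}

No monotonicity or growth condition is placed on $X$. The definition includes the version of S-TFBO with constant multipliers \cite[Remark 2]{tfbo}. A design is fixed before the problem is chosen, which is what makes it tuning-free.

\section{Theoretical Analysis}
\subsection{Technical Challenges}
\begin{itemize}[leftmargin=8.5mm,itemsep=0pt]
\item The smoothness constant of $\Phi$ can be of order $\kappa^3$, so the descent lemma allows the early steps to raise $\Phi$ by that much. A sharp upper bound must show that the rise is only $\widetilde\cO(\kappa)$.
\item If $\beta_0$ is small, the inner update can be unstable for a long time. Its oscillations then perturb the linear system even after the stepsize for $v$ has become small.
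\item A lower bound for all designs must penalize both large and small outer stepsizes, without knowing how $X$ varies.
\end{itemize}

\subsection{Assumptions and Definitions}
Fix $L\ge1$, and let $\kappa\ge2$ and $\Delta\ge1$.

\begin{assumption}\label{as:sc}
Both $f$ and $g$ are of class $C^2$, and each $g(x,\cdot)$ is $\mu$-strongly convex with $\mu=1/\kappa$.
\end{assumption}
\begin{assumption}\label{as:lip}
The maps $f$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_yg$ and $\nabla_y\nabla_yg$ are $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:init}
The initialization satisfies $\Phi(x_0)-\inf\Phi\le\Delta$, $\|\nabla_yg(x_0,y_0)\|\le L$ and $\|v_0\|\le L\kappa$.
\end{assumption}

Every problem and initialization allowed in \cite{tfbo} meets these assumptions for some $L,\kappa,\Delta$. The conditions on $y_0$ and $v_0$ hold, for example, if $\|y_0-y^*(x_0)\|\le1$ and $v_0\in\{0,v^*(x_0)\}$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $L,\alpha_0,\beta_0,\gamma_0$.

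\begin{definition}
Let $\cP(\kappa,\Delta)$ be the set of instances $(f,g,x_0,y_0,v_0)$, of any dimension, that satisfy Assumptions~\ref{as:sc}--\ref{as:init}. The complexity of a design is
\[
T_\eps(\kappa,\Delta)=\sup_{\cP(\kappa,\Delta)}\ \inf\{t:\|\nabla\Phi(x_t)\|^2\le\eps\}.
\]
\end{definition}

\subsection{Convergence and Complexity Analysis for S-TFBO}
Fix a horizon $T\ge1$ and set
\begin{align}\label{eq:ell}
\ell=1+\log\kappa+\log\frac{\alpha_T}{\alpha_0}+\log\frac{\beta_T}{\beta_0}+\log\frac{\gamma_T}{\gamma_0}.
\end{align}
Our estimates involve $T$ only through $\ell$. We begin with the two inner accumulators.

\begin{proposition}\label{prop:acc}
On $\cP(\kappa,\Delta)$, S-TFBO satisfies $\beta_T\lesssim\kappa\ell$ and $\varphi_T\lesssim\kappa^3\ell$.
\end{proposition}

The powers $\kappa$ and $\kappa^3$ are those of the Lipschitz constants of $y^*$ and $v^*$. The next result says that, apart from a few iterations, all errors together act like an increase of the initial gap by about $\kappa$.

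\begin{proposition}\label{prop:descent}
For S-TFBO on $\cP(\kappa,\Delta)$, there is a set $\mathcal H$ of indices with $|\mathcal H|\lesssim\kappa^2\ell^3$ such that
\[
\sum_{t<T,\ t\notin\mathcal H}\frac{\|h_t\|^2}{\alpha_{t+1}\varphi_{t+1}}\lesssim\Delta+\kappa\ell^{5/2}.
\]
\end{proposition}

The two propositions bound the accumulators by powers of their own logarithms. This bounds $\ell$ independently of $T$.

\begin{theorem}\label{thm:upper}
For any $\alpha_0,\beta_0,\gamma_0>0$ and any instance in $\cP(\kappa,\Delta)$, the stepsizes of S-TFBO are bounded away from zero, and
\[
\sum_{t=0}^\infty\|\nabla\Phi(x_t)\|^2\lesssim\kappa^6(\kappa+\Delta)^2\log^7(\kappa+\Delta).
\]
In particular, $\nabla\Phi(x_t)\to0$ and $T_\eps(\kappa,\Delta)\lesssim\kappa^6(\kappa+\Delta)^2\log^7(\kappa+\Delta)/\eps$ for all $\eps>0$.
\end{theorem}

\subsection{Lower Bounds for Joint Designs}
In our hard instances, $x$ moves along a line. As it advances, the solution of the linear system rotates about $\kappa^3$ times faster. Two blocks of $v$ follow this rotation in exact agreement, so their contributions to $h_t$ cancel. The corresponding blocks of $v^*$ differ, which leaves a true hypergradient orthogonal to the line. The slope along the line can therefore be made very small whenever the outer stepsize is large.

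\begin{theorem}\label{thm:lower}
For any $\alpha_0,\beta_0,\gamma_0>0$ and any joint design, there are $c,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $\Delta\ge1$, there is $\eps_0>0$ such that
\[
T_\eps(\kappa,\Delta)\ge\frac{c\,\kappa^6(\kappa+\Delta)^2}{\eps\log(\kappa+\Delta)}\qquad\text{for all }\eps\le\eps_0 .
\]
The instances have $d_x=3$ and $d_y=6$, and their initial errors $\|y_0-y^*(x_0)\|$ and $\|v_0-v^*(x_0)\|$ tend to zero with $\eps$.
\end{theorem}

For a specific design the construction can give more. We apply it to the family that interpolates between S-TFBO and an uncoupled outer stepsize.

\begin{theorem}\label{thm:coupling}
Fix $\alpha_0,\beta_0,\gamma_0>0$ and $\theta\in[0,1]$, and let $X=1/(\alpha\varphi^\theta)$, $V=1/\varphi$, $\eta=1$. There are $c,\kappa_0>0$ such that the following holds for each $\kappa\ge\kappa_0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
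\item If $\theta>0$, then $T_\eps(\kappa,1)\ge c\,\kappa^{2+6/\theta}\log^{1/\theta}(\kappa)/\eps$ for all sufficiently small $\eps$.
\item If $\theta=0$, there is an instance in $\cP(\kappa,1)$ with $d_x=d_y=1$ and convex $\Phi$ on which $\Phi(x_t)\to\infty$ and $|\Phi'(x_t)|\ge1/4$ for all $t$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} and Theorem~\ref{thm:coupling}(a) with $\theta=1$ give the following.

\begin{corollary}
For S-TFBO, all large $\kappa$ and all $\eps\le\eps_0(\kappa)$,
\[
\frac{\kappa^8\log\kappa}{\eps}\ \lesssim\ T_\eps(\kappa,1)\ \lesssim\ \frac{\kappa^8\log^7\kappa}{\eps}.
\]
\end{corollary}

\begin{remark}[Tuning the outer stepsize alone does not close the gap]\label{rmk}
Suppose $X$ and $V$ may depend on $\kappa$ and $\Delta$, while $\eta$ and a bound on $\bar V$ stay fixed. The proof of Theorem~\ref{thm:lower} still gives $T_\eps\ge c\,\kappa^6\Delta^2/(\eps\log(\kappa+\Delta))$ for large $\kappa$ and small $\eps$. This exceeds the tuned bounds of \cite{loops,zhou}.
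\end{remark}

\section{Conclusion}
The guarantee for S-TFBO improves to $\widetilde\cO(\kappa^8/\eps)$ with no logarithm of $1/\eps$, and no joint design has a smaller exponent. Matching well-tuned methods therefore requires leaving Definition~\ref{def:design}, for instance by changing how the stepsize for the linear system decays. Our lower bounds concern small $\eps$, and they do not cover momentum or line searches. The exact power of $\log\kappa$ for S-TFBO, which lies between $1$ and $7$, remains open.

\newpage
\appendix
\noindent{\huge\bf Supplementary material}

\section{Proof Sketch}
\textbf{Proof sketch of Theorem~\ref{thm:upper}:}

\noindent\textbf{Step 1:} Split the run into $\cO(\ell)$ epochs, on each of which $\varphi_t$ is within a factor two of a level $M$.

\noindent\textbf{Step 2:} After a short initial part of each epoch, find a sequence $\bar y_t$ near $y_t$ whose increments have Euclidean norm $\widetilde\cO(\kappa/M)$ in total (Lemma~\ref{lm:shadow}).

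\noindent\textbf{Step 3:} Follow the residual of the linear system and the Lagrangian along $\bar y_t$. This proves Propositions~\ref{prop:acc} and~\ref{prop:descent}, from which we solve for $\ell$.

\medskip
\noindent\textbf{Proof sketch of Theorem~\ref{thm:lower}:}

\noindent\textbf{Step 1:} Prescribe a trajectory consistent with the design (Lemma~\ref{lm:script}), and build an instance that produces it while $\|\nabla\Phi\|^2>\eps$ (Lemma~\ref{lm:instance}).

\noindent\textbf{Step 2:} While the accumulators are of constant size, mask an upward slope of $\Phi$ at the points the algorithm visits. This raises the gap to order $\kappa+\Delta$.

\noindent\textbf{Step 3:} Spending this gap forces $v$ to travel a distance of order $\kappa^3(\kappa+\Delta)/\sqrt\eps$. In $T$ steps, an AdaGrad-Norm iterate travels only $\cO(\sqrt{T\log(\gamma_T/\gamma_0)})$.

\section{Proofs of Preliminary Lemmas}
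For any sequence we write $\delta z_t=z_{t+1}-z_t$ and $\|z\|_I=(\sum_{t\in I}\|z_t\|^2)^{1/2}$. The first two lemmas collect standard facts; see \cite{ghadimi,ward,tfbo}.

\begin{lemma}\label{lm:basic}
Under Assumptions~\ref{as:sc} and~\ref{as:lip}:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|y-y^*(x)\|\le\kappa\|\nabla_yg(x,y)\|$, the map $y^*$ is $L\kappa$-Lipschitz, and $\|v^*(x)\|\le L\kappa$;
\item $\bar\nabla f(\cdot,\cdot,v)$ and $\nabla_vR(\cdot,\cdot,v)$ are $L(1+\|v\|)$-Lipschitz;
\item $\|\nabla\Phi(x)-\bar\nabla f(x,y,v)\|\lesssim\kappa\|\nabla_vR(x,y,v)\|+\kappa^3\|\nabla_yg(x,y)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound in (a) is strong convexity, and taking $y=y^*(x')$ gives the second. The third follows from $v^*=[\nabla_y\nabla_yg]^{-1}\nabla_yf$. Part (b) is immediate from Assumption~\ref{as:lip}. By (a) and (b), the left side of (c) is $\lesssim\|v-v^*\|+\kappa\|y-y^*\|$. Moreover,
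\[
\mu\|v-v^*\|\le\|\nabla_vR(x,y,v)\|+\|\nabla_vR(x,y,v^*)\|\lesssim\|\nabla_vR(x,y,v)\|+\kappa\|y-y^*\|.
\]
Applying (a) once more gives (c).
\end{proof}

\begin{lemma}\label{lm:seq}
(a) If $b_t>0$ and $b_{t+1}^2=b_t^2+z_t^2$, then $\delta b_t\le z_t^2/b_{t+1}\le2\delta b_t$ and $\sum_{t<T}z_t^2/b_{t+1}^2\le2\log(b_T/b_0)$.

(b) If $\pi\in(0,1]$ and $0\le z'\le(1-\pi)z+u$, then $z'^2\le(1-\pi)z^2+u^2/\pi$.
\end{lemma}
\begin{proof}
For (a), use $z_t^2=(b_{t+1}+b_t)\delta b_t$ and $1-1/u\le\log u$. Part (b) is convexity of the square.
\end{proof}

\begin{lemma}[Whitney extension, {\cite[Chapter VI, Theorem 4]{stein}}]\label{lm:whitney}
There is an absolute constant $C_W$ with the following property. Let $E\subset\R^6$ be closed, let $A,\mu>0$, and let $(P_y)_{y\in E}$ be polynomials of degree at most two. Suppose that
\[
|\partial^jP_y(y)|\le A\mu^{3-|j|},\qquad|\partial^j(P_y-P_{y'})(y)|\le A\|y-y'\|^{3-|j|}
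\]
for all $y,y'\in E$ and all multi-indices $|j|\le2$. Then some $\Gamma\in C^2(\R^6)$ has second-order Taylor polynomial $P_y$ at each $y\in E$, satisfies $\|\nabla\Gamma\|\le C_WA\mu^2$ and $\|\nabla^2\Gamma\|\le C_WA\mu$ everywhere, and has a $C_WA$-Lipschitz Hessian.
\end{lemma}
The cited theorem is the case $\mu=1$. The general case follows by applying it to the polynomials $\mu^{-3}P_y(\mu\,\cdot)$ on $E/\mu$.

\section{Proof of Theorem~\ref{thm:upper}}
\subsection{Notation}
In this section the algorithm is S-TFBO, and $C$ denotes constants depending only on $L,\alpha_0,\beta_0,\gamma_0$. Lemma~\ref{lm:seq}(a) and \eqref{eq:ell} give
\begin{align}\label{eq:qv}
\sum_{t<T}\big(\varphi_{t+1}^2\|\delta x_t\|^2+\|\delta y_t\|^2+\|\delta v_t\|^2\big)\le2\ell .
\end{align}
Each of $\varphi_{t+1}\|\delta x_t\|$, $\|\delta y_t\|$ and $\|\delta v_t\|$ is at most $1$.

Call $t$ {\em stable} if $\beta_{t+1}\ge L$. The unstable indices form an initial segment. The {\em level} of $t$ is the number $M=2^j\varphi_0$, with $j$ an integer, such that $M\le\varphi_{t+1}<2M$. An {\em epoch} is a maximal interval of $\{0,\dots,T-1\}$ on which both stability and level are constant. Since $\varphi_T\le\varphi_0e^\ell$, the number of epochs is $\lesssim\ell$. On an epoch $I$ of level $M$,
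\begin{align}\label{eq:epoch}
\|r\|_I\le2M,\qquad\|\delta x\|_I\le\sqrt{2\ell}/M .
\end{align}

\subsection{Rough Bounds on the Iterates}
\begin{lemma}\label{lm:rough}
For $t\le T$ we have $\|v_t\|,\|h_t\|,\|r_t\|\lesssim\kappa$ and $\|G_t\|\lesssim\sqrt\ell$. Moreover, $\beta_T\lesssim\kappa\ell$.
\end{lemma}
\begin{proof}
If $\varphi_{t+1}\ge L$, then $\|v_{t+1}\|\le(1-\mu/\varphi_{t+1})\|v_t\|+L/\varphi_{t+1}\le\max\{\|v_t\|,L\kappa\}$. Otherwise $\|r_t\|<L$, so $\|v_t\|\le2L\kappa$ and $\|v_{t+1}\|\le2L\kappa+1$. This bounds $v_t$, and hence $h_t$ and $r_t$.

If $t$ is unstable, then $\|G_t\|<L$ and $\|G_{t+1}\|\lesssim1$. Together with $\|G_0\|\le L$, this gives $\|G_t\|\lesssim1$ up to and including the first stable index. We can write $\nabla_yg(x_t,y_{t+1})=(\mathrm{Id}-H/\beta_{t+1})G_t$ for an averaged Hessian $H$ with spectrum in $[\mu,L]$. For stable $t$ it follows that
\[
\|G_{t+1}\|\le(1-\mu/\beta_{t+1})\|G_t\|+L\|\delta x_t\| .
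\]
In particular,
\[
\|G_{t+1}\|^2-\|G_t\|^2\le2L\|\delta y_t\|\varphi_{t+1}\|\delta x_t\|+L^2\|\delta x_t\|^2,
\]
and summing with \eqref{eq:qv} gives $\|G_t\|^2\lesssim\ell$. Lemma~\ref{lm:seq}(b) also gives, for stable $t$,
\begin{align}\label{eq:Grec}
\frac{\|G_t\|^2}{\beta_{t+1}}\le\kappa\big(\|G_t\|^2-\|G_{t+1}\|^2\big)+L^2\kappa^2\beta_{t+1}\|\delta x_t\|^2 .
\end{align}
Sum \eqref{eq:Grec} over those $t<T$ with $\beta_{t+1}\ge L\kappa$. For these indices $\beta_{t+1}\le\varphi_{t+1}^2/\kappa$, so the sum is $\lesssim\kappa\ell$. Lemma~\ref{lm:seq}(a) then yields $\beta_T\le\max\{\beta_0,L\kappa\}+C\kappa\ell$.
\end{proof}

\subsection{A Smoothed Inner Trajectory}
\begin{lemma}\label{lm:shadow}
Each epoch $[t_0,t_1)$ of level $M$ splits into a head $[t_0,\tau)$ of length $\lesssim\kappa^2\ell^2$ and a tail $J=[\tau,t_1)$, with the following property. If $J$ is nonempty, there are points $\bar y_\tau,\dots,\bar y_{t_1}$ such that, with $w_t=y_t-\bar y_t$,
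\[
\|\delta\bar y\|_J\lesssim\sqrt\ell\min\Big\{1,\frac\kappa M\Big\},\qquad
\|w\|_{[\tau,t_1]}\lesssim\sqrt\ell\min\Big\{\sqrt\kappa,\frac M\kappa\Big\},\qquad
\max_{\tau\le t\le t_1}\|\nabla_yg(x_t,\bar y_t)\|\lesssim\sqrt\ell .
\]
\end{lemma}
\begin{proof}
{\bf Case 1: $M\le\kappa$.} Take $\tau=t_0$ and $\bar y=y$, and use \eqref{eq:qv} and Lemma~\ref{lm:rough}.

\noindent{\bf Case 2: $M>\kappa$ and the epoch is stable.} Again take $\bar y=y$, so that only the first bound needs proof. Put $P_t=\kappa\|G_t\|^2/\beta_{t+1}$. Dividing \eqref{eq:Grec} by $\beta_{t+1}$ and using $\beta_{t+2}\ge\beta_{t+1}$, we get
\begin{align}\label{eq:P}
P_{t+1}\le P_t-\|\delta y_t\|^2+L^2\kappa^2\|\delta x_t\|^2 .
\end{align}
Here $\|\delta y_t\|^2\ge P_t/(\kappa\beta_T)$ and $P_{t_0}\lesssim\kappa\ell$. Let $\tau=\min\{t_1,t_0+\lceil2\kappa\beta_T\ell\rceil\}$, so that $\tau-t_0\lesssim\kappa^2\ell^2$. If $\tau<t_1$, then \eqref{eq:epoch}, \eqref{eq:P} and $M\le\varphi_0e^\ell$ give
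\[
P_\tau\lesssim e^{-2\ell}\kappa\ell+\kappa^2\ell/M^2\lesssim\kappa^2\ell/M^2 .
\]
Summing \eqref{eq:P} over $J$ gives $\|\delta y\|_J^2\lesssim\kappa^2\ell/M^2$.

\noindent{\bf Case 3: $M>\kappa$ and the epoch is unstable.} If the epoch has fewer than $\lceil\kappa^2\rceil$ indices, take $\tau=t_1$. Otherwise, since $\|G\|_{[t_0,t_1)}\le L$, one of its first $\lceil\kappa^2\rceil$ indices satisfies $\|G_\tau\|\le L/\kappa$. Put $e_t=y_t-y^*(x_t)$, so that $\|e_\tau\|\le L$. Strong convexity and $\beta_{t+1}<L$ give
\[
\|y_{t+1}-y^*(x_t)\|^2\le(1-2\mu/L)\|e_t\|^2+\|\delta y_t\|^2 .
\]
By Young's inequality with parameter $\mu/L$,
\[
\|e_{t+1}\|^2\le(1-\mu/L)\|e_t\|^2+2\|\delta y_t\|^2+C\kappa^3\|\delta x_t\|^2 .
\]
Summing over $J$, we obtain
\begin{align}\label{eq:e}
\|e\|_{[\tau,t_1]}^2\lesssim\kappa\ell+\kappa^4\ell/M^2 .
\end{align}
If $M\ge\kappa^{3/2}$, take $\bar y_t=y^*(x_t)$. The claims follow from \eqref{eq:epoch}, \eqref{eq:e} and Lemma~\ref{lm:basic}(a).

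It remains to treat $\kappa<M<\kappa^{3/2}$. Put $\pi=\kappa^2/M^2\in(1/\kappa,1)$, so that
\begin{align}\label{eq:mid}
\|\delta x\|_J\lesssim\sqrt{\ell\pi}/\kappa,\qquad\|e\|_J\lesssim\kappa\sqrt{\ell\pi}.
\end{align}
Define the moving average $\bar y_\tau=y_\tau$, $\bar y_{t+1}=(1-\pi)\bar y_t+\pi y_t$. Then $w_{t+1}=(1-\pi)w_t-G_t/\beta_{t+1}$, and so
\begin{align}\label{eq:w}
\|w_{t+1}\|^2\le(1-\pi)\|w_t\|^2+\|\delta y_t\|^2-\frac{2(1-\pi)}{\beta_{t+1}}\ip{G_t}{w_t}.
\end{align}
Let $Q(x,y)=g(x,y)-g(x,y^*(x))\ge0$ and $Q_t=Q(x_t,\bar y_t)$. Convexity in $y$, used twice, gives
\[
Q(x_t,\bar y_{t+1})-Q_t\le\pi\big(g(x_t,y_t)-g(x_t,\bar y_t)\big)\le\pi\ip{G_t}{w_t}.
\]
Next, $\nabla_xQ(x,y)=\nabla_xg(x,y)-\nabla_xg(x,y^*(x))$ has norm at most $L\|y-y^*(x)\|$, and $\bar y_{t+1}-y^*(x_t)=e_t-(1-\pi)w_t$. Therefore
\[
-\pi\ip{G_t}{w_t}\le Q_t-Q_{t+1}+m_t,\qquad m_t:=L\|\delta x_t\|\big(\|e_t\|+\|w_t\|+L\kappa\|\delta x_t\|\big).
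\]
By \eqref{eq:mid} and $1/\kappa<\pi$, we have $\sum_Jm_t\lesssim\pi(\ell+\sqrt{\ell\pi}\,\|w\|_J)$. Also $Q_\tau\le\kappa\|G_\tau\|^2/2\lesssim\pi$. Since $Q_t\ge0$ and $1/\beta_{t+1}$ is nonincreasing, the partial sums of $(Q_t-Q_{t+1})/\beta_{t+1}$ starting at $\tau$ are at most $Q_\tau/\beta_0$. Summing \eqref{eq:w} thus gives
\[
\|w_n\|^2+\pi\|w\|_{[\tau,n)}^2\lesssim\ell+\sqrt{\ell\pi}\,\|w\|_J\qquad(\tau\le n\le t_1).
\]
Taking $n=t_1$ shows $\pi\|w\|_J^2\lesssim\ell$, and then $\|w_n\|^2\lesssim\ell$ for every $n$. The three claims follow, because $\delta\bar y_t=\pi w_t$ and $\|\nabla_yg(x_t,\bar y_t)\|\le\|G_t\|+L\|w_t\|$.
\end{proof}

On a tail $J$ we write $k_t=\|\delta x_t\|+\|\delta\bar y_t\|$. By \eqref{eq:epoch} and Lemma~\ref{lm:shadow}, $\|k\|_J\lesssim\sqrt\ell\min\{1,\kappa/M\}$.

\subsection{The Bound of $\varphi_T$ (Proof of Proposition~\ref{prop:acc})}
The bound on $\beta_T$ is in Lemma~\ref{lm:rough}. Consider an epoch $I$ of level $M\ge L$. On its tail, put $\bar r_t=\nabla_vR(x_t,\bar y_t,v_t)$ and $\bar H_t=\nabla_y\nabla_yg(x_t,\bar y_t)$. Then $\|\bar r_t\|\lesssim\kappa$ and $\|\bar r_t-r_t\|\lesssim\kappa\|w_t\|$, and
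\[
\nabla_vR(x_t,\bar y_t,v_{t+1})=(\mathrm{Id}-\bar H_t/\varphi_{t+1})\bar r_t+\bar H_t(\bar r_t-r_t)/\varphi_{t+1}.
\]
With Lemma~\ref{lm:basic}(b), this gives
\[
\|\bar r_{t+1}\|\le\Big(1-\frac1{2\kappa M}\Big)\|\bar r_t\|+C\kappa\Big(\frac{\|w_t\|}M+k_t\Big).
\]
Apply Lemma~\ref{lm:seq}(b) and sum over $J$ to get
\[
\|\bar r\|_J^2\lesssim\kappa^3M+\kappa^4\big(\|w\|_J^2+M^2\|k\|_J^2\big)\lesssim\kappa^3M+\kappa^6\ell .
\]
We also have $\|r-\bar r\|_J^2\lesssim\kappa^3\ell$, and the head contributes $\lesssim\kappa^4\ell^2$ to $\|r\|_I^2$. Hence $\|r\|_I^2\lesssim\kappa^3M+\kappa^6\ell^2$.

We may assume $\varphi_T\ge4L$. The indices $t<T$ with $\varphi_{t+1}>\varphi_T/2$ lie in at most three epochs, whose levels are in $[L,\varphi_T]$. The other indices contribute at most $\varphi_T^2/4$ to $\gamma_T^2$. Thus
\[
\varphi_T^2\le\beta_T^2+\gamma_0^2+\varphi_T^2/4+C(\kappa^3\varphi_T+\kappa^6\ell^2),
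\]
which implies $\varphi_T\lesssim\kappa^3\ell$.\qed

\subsection{Descent in Objective Function (Proof of Proposition~\ref{prop:descent})}
Let $\mathcal H$ be the union of the heads, so that $|\mathcal H|\lesssim\kappa^2\ell^3$. It suffices to prove, for each epoch, that
\begin{align}\label{eq:perepoch}
\Phi(x_{t_1})-\Phi(x_{t_0})\le-\sum_{t\in J}\frac{\|h_t\|^2}{\alpha_{t+1}\varphi_{t+1}}+C\kappa\ell^{3/2},
\end{align}
since summing over the epochs then gives the proposition.

\noindent{\bf Part I: the head.} We have $|\Phi(x_t)-f(x_t,y_t)|\le L\kappa\|G_t\|\lesssim\kappa\sqrt\ell$. By \eqref{eq:qv} and the Cauchy--Schwarz inequality, the path of $(x_t,y_t)$ over the head has length $\lesssim\kappa\ell^{3/2}$. Since $f$ is Lipschitz, $\Phi(x_\tau)-\Phi(x_{t_0})\le C\kappa\ell^{3/2}$.

\noindent{\bf Part II: the tail.} We use the Lagrangian of the constraint $\nabla_yg=0$ (see, e.g., \cite{bamm}),
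\[
\cL(x,y,v)=f(x,y)-\ip v{\nabla_yg(x,y)},\qquad\cL_t=\cL(x_t,\bar y_t,v_t).
\]
Its partial gradients are $\bar\nabla f$, $-\nabla_vR$ and $-\nabla_yg$, and it is affine in $v$. Moving first $(x,\bar y)$ and then $v$, and using Lemma~\ref{lm:basic}(b) with $\|v_t\|\lesssim\kappa$, we get
\[
\cL_{t+1}-\cL_t\le\ip{h_t}{\delta x_t}+\|r_t\|k_t+C\kappa(\|w_t\|+k_t)k_t+\|\delta v_t\|\big(\|G_{t+1}\|+L\|w_{t+1}\|\big).
\]
The first term equals $-\|h_t\|^2/(\alpha_{t+1}\varphi_{t+1})$. Up to constants, the sums of the other three over $J$ are at most
\[
\|r\|_J\|k\|_J\lesssim\kappa\sqrt\ell,\qquad
\kappa(\|w\|_J+\|k\|_J)\|k\|_J\lesssim\kappa\ell,\qquad
\sqrt\ell\,\big(\beta_T+\|G_T\|+\sqrt{\kappa\ell}\big)\lesssim\kappa\ell^{3/2}.
\]
Finally, $|\cL_t-\Phi(x_t)|\lesssim\kappa\|\nabla_yg(x_t,\bar y_t)\|\lesssim\kappa\sqrt\ell$ at $t=\tau$ and $t=t_1$. This proves \eqref{eq:perepoch}.\qed

\subsection{Completing the Proof}
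The indices in $\mathcal H$ contribute $\lesssim\kappa^4\ell^3$ to $\alpha_T^2$. By Proposition~\ref{prop:descent},
\[
\alpha_T^2\lesssim\kappa^4\ell^3+\alpha_T\varphi_T(\Delta+\kappa\ell^{5/2}).
\]
Proposition~\ref{prop:acc} then gives $\alpha_T\lesssim\kappa^3(\kappa+\Delta)\ell^{7/2}$. Substituting the bounds on $\alpha_T$ and $\varphi_T$ into \eqref{eq:ell} gives $\ell\lesssim\log(\kappa+\Delta)+\log\ell$. Hence $\ell\lesssim\log(\kappa+\Delta)$ for every $T$, and the accumulators are bounded. By Lemma~\ref{lm:basic}(c),
\[
\sum_{t<T}\|\nabla\Phi(x_t)\|^2\lesssim\alpha_T^2+\kappa^2\gamma_T^2+\kappa^6\beta_T^2\lesssim\kappa^6(\kappa+\Delta)^2\log^7(\kappa+\Delta).
\]
Letting $T\to\infty$ proves Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\subsection{Notation}
Fix a design, a number $S>0$, and $\kappa\ge\max\{8,2\eta/\beta_0\}$. Let $\sigma\in(0,1/4]$ be the absolute constant chosen in the proof of Lemma~\ref{lm:instance}. Put
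\[
K=40,\qquad\lambda=2/\kappa,\qquad\nu=\kappa/4,\qquad N=\lfloor2S/\eps\rfloor,
\]
and define $Y=\eta/\beta$ and $\vartheta=\sigma\kappa^4X/V$ on $\Xi$. Note that $\lambda Y\le1$.

Let $\chi:\Xi\to[0,1]$ be continuous with compact support, and suppose that $\chi=0$ wherever $\vartheta<1$. The choice $\chi\equiv0$ is always allowed. Define the continuous positive functions
\[
\sh=K\max\big\{\chi,\min\{1,1/\vartheta\}\big\},\qquad\sr=\frac K\kappa\min\{1,\vartheta\},\qquad\sd=\frac{X\sh}{4\lambda Y}.
\]
They satisfy $\sh\le K$, $\sr\le K/\kappa$, and
\begin{align}\label{eq:speed}
V\sr\le\sigma\kappa^3X\sh,\quad\text{with equality where }\chi=0 .
\end{align}
From now on, $\cO(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$ with the design, $\kappa$, $S$, $\sigma$ and $\chi$ fixed. They are uniform in $t\le N$. We identify $\R^2$ with $\mathbb C$.

\subsection{The Prescribed Trajectory}
Start from $\xi_0=(\alpha_0,\beta_0,\gamma_0)$, $s_0=0$, $p_0=-\sqrt\eps\,\sd(\xi_0)/\lambda$ and $u_0=\sigma\kappa\in\mathbb C$. Define recursively
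\begin{gather*}
\hat h_t=\sqrt\eps\,\sh(\xi_t),\qquad d_t=s_t/4-\lambda p_t,\qquad\hat r_t=\sqrt\eps\,\sr(\xi_t),\\
\alpha_{t+1}^2=\alpha_t^2+\hat h_t^2,\qquad\beta_{t+1}^2=\beta_t^2+d_t^2,\qquad\gamma_{t+1}^2=\gamma_t^2+2\hat r_t^2,\\
s_{t+1}=s_t+X(\xi_{t+1})\hat h_t,\qquad p_{t+1}=p_t+Y(\xi_{t+1})d_t,\qquad u_{t+1}=e^{i\psi_t}u_t .
\end{gather*}
Here $\psi_t$ is the smallest positive angle with $|\delta u_t|=V(\xi_{t+1})\hat r_t$. It exists for small $\eps$ because $V$ is bounded, and $\psi_t=\cO(\sqrt\eps)$. Finally, put
\[
\rho_t=-\frac{\delta u_t}{V(\xi_{t+1})},\qquad b_t=\sigma\kappa\chi(\xi_t)\delta p_t,\qquad E_t=\sum_{k<t}\big(\hat h_k\delta s_k-b_k\delta p_k\big).
\]
The number $E_t$ will be the net decrease of $\Phi$, up to a small error, and $b_t$ will be the masked slope.

\begin{lemma}\label{lm:script}
For small $\eps$, the points $\xi_0,\dots,\xi_{N+1}$ lie in a compact set independent of $\eps$, and the following hold.
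\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\delta\xi_t=\cO(\eps)$ and $d_t=\sqrt\eps(\sd(\xi_t)+o(1))$.
\item $\delta s_t$ and $\delta p_t$ are positive and of exact order $\sqrt\eps$, with $\delta p_t=(1+o(1))\kappa\,\delta s_t/8$.
\item $|\delta u_t|\le(1+o(1))\sigma\kappa^3\delta s_t$. If $\chi(\xi_t)=0$, then $|\delta u_t|=(1+o(1))\sigma\kappa^3\delta s_t$.
\item Consecutive terms of each of the sequences $\hat h_t$, $\delta p_t$, $b_t$, $\rho_t$ $(t\le N)$ differ by $o(\sqrt\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $X\sh$ is bounded on the support of $\chi$ by compactness, and elsewhere by \eqref{eq:speed}. Hence $\sd\le C_1\beta$ on $\Xi$ for some $C_1$. Let $\cK\subset\Xi$ be the box given by
\[
\alpha^2\le\alpha_0^2+3K^2S,\qquad\beta\le\beta_0e^{6C_1^2S},\qquad\gamma^2\le\gamma_0^2+6K^2S .
\]
Fix $0<\zeta<\min_\cK\sd$. We show by induction that $|d_t/\sqrt\eps-\sd(\xi_t)|\le\zeta$ for all $t\le N$, once $\eps$ is small.

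This holds at $t=0$. Suppose it holds up to some $t\le N$. For $k\le t$ we have $0<d_k\le2C_1\sqrt\eps\,\beta_k$, and hence $\beta_{k+1}\le e^{2C_1^2\eps}\beta_k$. Since $N+1\le3S/\eps$, it follows that $\xi_0,\dots,\xi_{t+1}\in\cK$ and $\delta\xi_t=\cO(\eps)$. Now
\[
d_{t+1}=(1-\lambda Y(\xi_{t+1}))d_t+\tfrac14X(\xi_{t+1})\hat h_t .
\]
By uniform continuity on $\cK$, the error at $t+1$ is at most $(1-\lambda\min_\cK Y)\zeta+o(1)\le\zeta$. This completes the induction. As $\zeta$ is arbitrary, (a) follows.

Parts (b)--(d) follow from (a), uniform continuity and \eqref{eq:speed}. For $\rho_t$, use the formula $\rho_t=-i\hat r_te^{i\psi_t/2}u_t/|u_t|$.
\end{proof}

\subsection{Construction of the Instance}
\begin{lemma}\label{lm:instance}
Suppose that $\max_{t\le N}E_t\le\Delta/2$ for all small $\eps$. Then, for all small $\eps$, there is an instance in $\cP(\kappa,\Delta)$ on which Algorithm~\ref{alg} has $\|\nabla\Phi(x_t)\|^2>\eps$ for every $t\le S/\eps$. It has $d_x=3$, $d_y=6$ and initial errors $\cO(\sqrt\eps)$ in $y$ and $v$.
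\end{lemma}
\begin{proof}
Write $x=(s,z)\in\R\times\R^2$ and $y=(p,c,a_1,a_2)\in\R\times\R\times\R^2\times\R^2$. We take
\begin{align*}
f(x,y)&=F(s)+B(p)+c/2,\\
g(x,y)&=\tfrac\lambda2\big(p^2+c^2+|a_1|^2+2|a_2|^2\big)-\tfrac14\big(sp+\ip z{a_1-a_2}\big)+\Gamma(y).
\end{align*}

\noindent{\bf Part I: the functions $F$, $B$ and $\Gamma$.}
Set $F'(s_t)=-\hat h_t$ and $B'(p_t)=b_t$ for $0\le t\le N$. For each function, add a node at distance $1$ beyond each end, and let the derivative vanish at and beyond these nodes. Between consecutive nodes, interpolate the derivative by an affinely rescaled copy of $3\tau^2-2\tau^3$, $\tau\in[0,1]$. Normalize by $F(s_0)=B(p_0)=0$. Then $F,B\in C^2$. By Lemma~\ref{lm:script}(b,d), we have $F',B'=\cO(\sqrt\eps)$ and $F'',B''=o(1)$ uniformly.

Let $u(q)$ and $\rho(q)$ be the piecewise linear interpolants of $u_t$ and $\rho_t$ at the nodes $q=p_t$, constant outside $[p_0,p_N]$. Then $|u|\le\sigma\kappa$ and $\rho=\cO(\sqrt\eps)$. By Lemma~\ref{lm:script}, $u$ is $9\sigma\kappa^2$-Lipschitz and $\rho$ is $o(1)$-Lipschitz. Define
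\[
w_j=\frac{\rho-j\lambda u}\nu\quad(j=1,2),\qquad m=-\frac{\ip{w_1+w_2}u}\nu .
\]
For small $\eps$ we have $|w_j|\le17\sigma\mu$, and $w_j$ is $145\sigma$-Lipschitz. Since $|u|/\nu\le1$ and $u/\nu$ is $9\kappa$-Lipschitz, we get $|m|\le34\sigma\mu$, and $m$ is $600\sigma$-Lipschitz.

Let $\omega$ be the $C^1$ piecewise cubic with $\omega(p_t)=0$ and $\omega'(p_t)=b_t/\nu$ for $0\le t\le N$, and with $\omega=\omega'=0$ at and beyond the extra nodes $p_0-\delta p_0$ and $p_{N+1}$. Consider a cubic that vanishes at both ends of an interval of length $l$ and has end slopes at most $a$ in absolute value. Its first and second derivatives on that interval are bounded by $2a$ and $6a/l$. Since $0\le b_t/\nu\le4\sigma\delta p_t$, it follows that $\omega'$ is $25\sigma$-Lipschitz, $\omega'=\cO(\sqrt\eps)$ and $\omega=\cO(\eps)$.

At each point $\hat y(q)=(q,0,0,0)$, $q\in\R$, prescribe the polynomial
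\[
P_q(y)=c\Big[\omega(q)+\omega'(q)(p-q)+\ip{w_1(q)}{a_1}+\ip{w_2(q)}{a_2}+\tfrac12m(q)c\Big].
\]
At $\hat y(q)$, the difference $P_q-P_{q'}$ vanishes, and its gradient has norm
\[
|\omega(q)-\omega(q')-\omega'(q')(q-q')|\le13\sigma|q-q'|^2 .
\]
Its second derivatives are increments of $\omega'$, $w_j$ and $m$. So for small $\eps$, Lemma~\ref{lm:whitney} applies with $A=600\sigma$. We fix $\sigma=\min\{1/(600C_W),1/1200\}$. The resulting $\Gamma$ satisfies $\|\nabla\Gamma\|\le\mu^2$ and $\|\nabla^2\Gamma\|\le\mu$, and its Hessian is $1$-Lipschitz.

Consequently $\nabla_y\nabla_yg\succeq\mu\,\mathrm{Id}$, $\|\nabla^2g\|\le\sqrt2/4+5\mu\le1$, and $\nabla_x\nabla_yg$ is constant. Assumptions~\ref{as:sc} and~\ref{as:lip} hold with $L=1$, and hence with any $L\ge1$.

\noindent{\bf Part II: the iterates.}
Put $\hat v(q)=(0,\nu,u(q),u(q))$. Using $\lambda\nu=1/2$ and the definitions of $w_j$ and $m$, we find at $x=(s,0)$ that
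\begin{align}
\nabla_yg(x,\hat y(q))&=\big(\lambda q-s/4,\ \omega(q),\ 0,\ 0\big),\label{eq:G}\\
\nabla_vR(x,\hat y(q),\hat v(q))&=\big(\nu\omega'(q)-B'(q),\ 0,\ \rho(q),\ \rho(q)\big),\label{eq:r}\\
\bar\nabla f(x,y,v)&=\big(F'(s)+v_p/4,\ (v_{a_1}-v_{a_2})/4\big).\label{eq:h}
\end{align}
At the point $((s_t,0),\hat y(p_t),\hat v(p_t))$ these three vectors equal $(-d_t,0,0,0)$, $(0,0,\rho_t,\rho_t)$ and $(-\hat h_t,0)$. Initialize the algorithm at this point with $t=0$. Since $|\rho_t|=\hat r_t$, induction shows that its accumulators are the prescribed ones and that
\[
x_t=(s_t,0),\qquad y_t=\hat y(p_t),\qquad v_t=\hat v(p_t)\qquad(t\le N).
\]
Also $\|v_0\|\le\kappa$ and $G_0,r_0=\cO(\sqrt\eps)$. As in the proof of Lemma~\ref{lm:basic}, the initial errors are $\cO(\sqrt\eps)$.

\noindent{\bf Part III: the initial gap.}
For any $x$, the optimality conditions for $y^*(x)$ give $|p^*-\kappa s/8|\le\mu/2$ and $|c^*|\le\mu/2$. Hence, uniformly in $(s,z)$,
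\[
|\Phi(s,z)-\Psi(s)|\le\mu/4+o(1),\qquad\Psi(s):=F(s)+B(\kappa s/8).
\]
The increments of $F$ and $B$ over their $k$-th intervals are $-\hat h_k\delta s_k+o(\eps)$ and $b_k\delta p_k+o(\eps)$. Also $\kappa s_t/8-p_t=d_t/\lambda=\cO(\sqrt\eps)$. Since $N=\cO(1/\eps)$, we get $\Psi(s_t)=-E_t+o(1)$. Furthermore, $\Psi'=\cO(\sqrt\eps)$, and $\Psi'$ vanishes at distance more than $2$ from $[s_0,s_N]$. Thus every value of $\Psi$ is within $o(1)$ of some $\Psi(s_t)$, and
\[
\Phi(x_0)-\inf\Phi\le\max_{t\le N}E_t+\mu/2+o(1)\le\Delta .
\]

\noindent{\bf Part IV: the true hypergradient.}
Let $t\le S/\eps$ and $q=\kappa s_t/8=p_t+d_t/\lambda$. Only $\cO(1)$ nodes lie between $p_t$ and $q$. Hence $q\in[p_0,p_N]$ and $|\rho(q)|=\sqrt\eps(\sr(\xi_t)+o(1))$.

Let $H=\nabla_y\nabla_yg(x_t,\hat y(q))$, and let $v^\sharp$ minimize $R(x_t,\hat y(q),\cdot)$. By \eqref{eq:G} and Lemma~\ref{lm:basic}(c),
\[
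\nabla\Phi(x_t)=\bar\nabla f(x_t,\hat y(q),v^\sharp)+\cO(\eps).
\]
The vector $\hat v(q)-v^\sharp$ is $H^{-1}$ applied to \eqref{eq:r}, and \eqref{eq:r} is $\cO(\sqrt\eps)$. Apart from its $(p,c)$ entries, which equal $\omega'(q)=\cO(\sqrt\eps)$, the matrix $H$ is block diagonal with blocks $\lambda$ and $D+W$. Here $D=\mathrm{diag}(\lambda,\lambda\,\mathrm{Id}_2,2\lambda\,\mathrm{Id}_2)$, and
\[
\|W\|\le|m|+(|w_1|^2+|w_2|^2)^{1/2}\le60\sigma\mu\le\mu/20 .
\]
Thus $\|(D+W)^{-1}-D^{-1}\|\le\kappa/40$. With $D^{-1}$ in place of $(D+W)^{-1}$, the $z$-component of \eqref{eq:h} would be $-\kappa\rho(q)/16$. The correction has norm at most $\kappa|\rho(q)|/80$. We conclude that
\[
|\nabla_z\Phi(x_t)|\ge\frac{\kappa|\rho(q)|}{20}-\cO(\eps),\qquad
\partial_s\Phi(x_t)=-\hat h_t-\frac{\nu\omega'(q)-B'(q)}{4\lambda}+\cO(\eps).
\]
If $\vartheta(\xi_t)\ge1$, then $\kappa\sr(\xi_t)=40$, and so $|\nabla_z\Phi(x_t)|\ge(2-o(1))\sqrt\eps$. If $\vartheta(\xi_t)<1$, then $\hat h_t=40\sqrt\eps$ and $b_t=0$. In that case Lemma~\ref{lm:script}(d) gives $b_k=o(\sqrt\eps)$ at the two nodes enclosing $q$. Hence $\omega'(q),B'(q)=o(\sqrt\eps)$ and $|\partial_s\Phi(x_t)|\ge(40-o(1))\sqrt\eps$. In both cases $\|\nabla\Phi(x_t)\|^2>\eps$.
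\end{proof}

\subsection{Completing the Proof}
It remains to choose $\chi$ and $S$ so that $E_t\le\Delta/2$ for $t\le N$. Below, $c_2,C_2,C_3,C_4$ are positive constants depending only on the design and $\xi_0$. The accuracy $\eps$ is taken small after $\kappa$ and $\Delta$ are fixed.

Let $\cK_j=[\alpha_0,j\alpha_0]\times[\beta_0,j\beta_0]\times[\gamma_0,j\gamma_0]$, and choose $\chi=1$ on $\cK_2$ and $\chi=0$ outside $\cK_3$. Since the design does not depend on $\kappa$, for large $\kappa$ we have $\vartheta\ge1$ and $\sigma\kappa^3X\ge256$ on $\cK_3$. In particular, $\chi$ is allowed.

\noindent{\bf Stage 1: the objective rises.}
Let $t_*$ be the first index with $\xi_t\notin\cK_2$, possibly infinite. For $k<\min\{t_*,N\}$,
\[
b_k\delta p_k=\sigma\kappa(\delta p_k)^2=(1+o(1))\frac{\sigma\kappa^3X(\xi_{k+1})}{64}\,\hat h_k\delta s_k\ge2\hat h_k\delta s_k .
\]
Hence $E_t\le-\frac{\sigma\kappa}2\sum_{k<t}(\delta p_k)^2\le0$ for $t\le\min\{t_*,N\}$. We may therefore assume $t_*<N$.

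On $\cK_2$ we have $\sd\ge c_2\kappa$, while $\sh,\sr\le K$. Since $\beta_{t_*}\le3\beta_0$, both $\alpha^2$ and $\gamma^2$ grow by at most $C_2\kappa^{-2}$ up to time $t_*$. For large $\kappa$, the exit from $\cK_2$ must therefore occur through $\beta_{t_*}>2\beta_0$. This gives
\[
\sum_{k<t_*}(\delta p_k)^2\ge\eta^2\,\frac{\beta_{t_*}^2-\beta_0^2}{\beta_{t_*}^2}\ge\frac{3\eta^2}4,\qquad\text{so}\qquad E_{t_*}\le-\frac38\sigma\eta^2\kappa .
\]

\noindent{\bf Stage 2: the objective falls slowly.}
The steps with $\xi_k\in\cK_3$ contribute at most $C_3:=16\alpha_0^2\max_{\cK_4}X$ to $\sum_k\hat h_k\delta s_k$. At every other step $\chi(\xi_k)=0$, so $\delta s_k\le2|\delta u_k|/(\sigma\kappa^3)$ by Lemma~\ref{lm:script}(c). By Lemma~\ref{lm:seq}(a),
\[
\sum_{k<N}|\delta u_k|^2\le\bar V^2\log(\gamma_N/\gamma_0),\qquad\text{where}\quad\gamma_N^2\le\gamma_0^2+4K^2S/\kappa^2 .
\]
The Cauchy--Schwarz inequality now gives
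\begin{align}\label{eq:path}
\sum_{k<N:\ \chi(\xi_k)=0}\hat h_k\delta s_k\le\frac{2K\bar V}{\sigma\kappa^3}\sqrt{\eps N\log(\gamma_N/\gamma_0)}\le\frac{C_4}{\kappa^3}\sqrt{S\log(2+S)},
\end{align}
where $C_4$ depends only on $\bar V$ and $\gamma_0$. Take $S=c\,\kappa^6(\kappa+\Delta)^2/\log(\kappa+\Delta)$ with $c\le1$, so that $\log(2+S)\le9\log(\kappa+\Delta)$. Since $b_k\ge0$, for $t_*\le t\le N$ we obtain
\[
E_t\le-\tfrac38\sigma\eta^2\kappa+C_3+3C_4\sqrt c\,(\kappa+\Delta).
\]
This is at most $\Delta/2$ when $c$ is small and $\kappa$ is large, with both thresholds independent of $\Delta$. Lemma~\ref{lm:instance} proves Theorem~\ref{thm:lower}.

For Remark~\ref{rmk}, take $\chi\equiv0$ and $S=c\,\kappa^6\Delta^2/\log(\kappa+\Delta)$. Then \eqref{eq:path} alone gives $E_t\le3C_4\sqrt c\,\Delta\le\Delta/2$ for small $c$. Neither this bound nor Lemma~\ref{lm:instance} requires $X$ or $V$ to be independent of $\kappa$ and $\Delta$.\qed

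\section{Proof of Theorem~\ref{thm:coupling}}
\subsection{Positive Coupling Exponents}
Let $\theta\in(0,1]$. We use the trajectory of Appendix~\ref{sec:lower} with $\chi\equiv0$ and $S=c\,\kappa^{2+6/\theta}\log^{1/\theta}\kappa$. By Lemma~\ref{lm:script}(c),
\[
\frac{\hat h_k}{\alpha_{k+1}}=\varphi_{k+1}^\theta\delta s_k\le\frac{2\varphi_{k+1}^{\theta-1}\hat r_k}{\sigma\kappa^3}\le\frac{2\gamma_{k+1}^{\theta-1}\hat r_k}{\sigma\kappa^3}.
\]
For small $\eps$ we have $\log(\alpha_{k+1}/\alpha_k)\le\hat h_k^2/\alpha_{k+1}^2$. Comparing the sum with an integral, for $t\le N$ we get
\begin{align}\label{eq:alpha}
\log\frac{\alpha_t}{\alpha_0}\le\frac2{\sigma^2\kappa^6}\sum_{k<t}\gamma_{k+1}^{2\theta-2}(\gamma_{k+1}^2-\gamma_k^2)\le\frac{C_5\gamma_t^{2\theta}}{\kappa^6},\qquad C_5:=\frac2{\theta\sigma^2}.
\end{align}
Since $\gamma_N^{2\theta}\le\gamma_0^{2\theta}+(4K^2c)^\theta\kappa^6\log\kappa$, we can choose $c$ so that $\alpha_N\le2\alpha_0\kappa$ for all large $\kappa$.

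By Lemma~\ref{lm:seq}(a), $E_t\le2\sum_{k<N}\delta\alpha_k/\varphi_{k+1}^\theta$. The steps with $\varphi_{k+1}^\theta\le\kappa^2$ form an initial segment, and by \eqref{eq:alpha} they contribute at most $2\alpha_0\varphi_0^{-\theta}(e^{C_5/\kappa^2}-1)$. The remaining steps contribute at most $2\alpha_N/\kappa^2\le4\alpha_0/\kappa$. Hence $E_t\le1/2$ for large $\kappa$, and Lemma~\ref{lm:instance} proves part (a).

\subsection{Divergence without Coupling}
Let $\theta=0$. Choose $\Lambda\in C^2(\R)$ with $\Lambda=0$ on $(-\infty,0]$, $\Lambda'=1$ on $[2,\infty)$ and $0\le\Lambda''\le1$. For a constant $M\ge1$ to be fixed and $\kappa\ge4M$, let
\[
f(x,y)=-\frac x4+\frac12\Lambda\Big(\frac yM-x\Big),\qquad g(x,y)=\frac\mu2y^2-\frac12xy,\qquad x_0=y_0=v_0=0 .
\]
Then $\Phi(x)=-x/4+\Lambda(nx)/2$ with $n=\kappa/(2M)-1\ge1$. This function is convex, $\Phi(0)=0$, and $\Phi\ge-1/2$ because $\Lambda(u)\ge\max\{0,u-2\}$. All Lipschitz constants are at most $1$, so the instance lies in $\cP(\kappa,1)$.

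We show by induction that $0\le y_t\le Mx_t$. Suppose this holds up to $t$. For $k\le t$ we then have $v_k=r_k=0$ and $h_k=-1/4$, so $\delta x_k=(16\alpha_0^2+k+1)^{-1/2}$. Thus $x_k$ is of exact order $\sqrt k$, with constants depending only on $\alpha_0$. Also $-G_k=x_k/2-\mu y_k\in[x_k/4,x_k/2]$. Hence $\delta y_0=0$, and for $t\ge1$,
\[
0\le\delta y_t\le\frac{2x_t}{(\sum_{k\le t}x_k^2)^{1/2}}\le C_6\,\delta x_t,
\]
where $C_6$ depends only on $\alpha_0$. Taking $M=\max\{1,C_6\}$ closes the induction.

Therefore $x_t\to\infty$, and so $\Phi(x_t)\to\infty$. Finally, $\Phi'(x_0)=-1/4$. Once $\kappa$ is so large that $nx_1\ge2$, we also have $\Phi'(x_t)=n/2-1/4\ge1/4$ for all $t\ge1$. This proves part (b).\qed

\end{document}
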